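\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\db}{\bar\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\av}[1]{\langle #1\rangle}

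\title{\bf Fair DPP Sampling with Arbitrary Overlapping Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Celis et al.\ (2018) made determinantal point processes (DPPs) fair by fixing how many of the $k$ sampled items come from each of several disjoint groups. They asked what can be done when the groups overlap. We answer this for every family of groups. Suppose that each of $m$ items lies in at most $\Delta$ of $p$ groups. Exact quotas are NP-hard to meet, and conditioning on windows around them is NP-hard too. We show that a Gaussian penalty of variance $O(\Delta\log^3 m)$ on the deviation from the quotas is tractable: the down-up walk mixes in $O(k\log m)$ steps, for all feature vectors and any number of groups. With group weights computed in polynomial time, the sample meets all quotas up to $\sqrt{\Delta}\,\mathrm{polylog}(mp)$, and its price of fairness is at most that of exact quotas, up to an arbitrarily small error. The factor $\sqrt\Delta$ is necessary. The mixing theorem holds for all homogeneous strongly Rayleigh distributions and all smoothed convex constraints. It follows from a discrete Brascamp--Lieb inequality, which we prove using a Langevin diffusion in complex space.
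\end{abstract}

\section{Introduction}

A summary of a dataset should be varied, and it should represent the people in the data fairly. A $k$-DPP addresses the first goal by drawing $k$ items with probability proportional to the squared volume of their feature vectors. For the second, Celis, Keswani, Straszak, Deshpande, Kathuria and Vishnoi \cite{CKSDKV18} conditioned the $k$-DPP on a quota for each part of a partition. Sampling from this distribution is now known to take polynomial time \cite{CL26}.

Sensitive attributes rarely form a partition, however. A person has a gender, an age, a region and perhaps several languages, and each may carry a quota. The extension to arbitrary groups was left open in \cite{CKSDKV18}. It runs into a real barrier: two partitions and a determinant already encode the intersection of three matroids, so even finding one fair set of positive volume is NP-hard.

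The obvious remedies are unsatisfactory. Reweighting the items gives correct counts on average, but a group with quota $k_j$ can still fluctuate by order $\sqrt{k_j}$. Fixing a quota for every combination of attributes adds constraints that nobody asked for, and may leave only one admissible set. Discrepancy algorithms give small violations, but their output is not determinantal.

We keep the determinant and multiply it by a Gaussian function of the violations. Our contributions are as follows, where each item lies in at most $\Delta$ groups.
\begin{itemize}
\item If the Gaussian has variance at least $C\Delta\log^3m$, the down-up walk mixes in $O(k\log m)$ steps (Section~\ref{sec:guar}). There is no assumption on the features or on the number and sizes of the groups. The result covers every homogeneous strongly Rayleigh distribution, including random spanning trees.
\item Suitable group weights make all violations $\sqrt\Delta\,\mathrm{polylog}(mp)$, however large the quotas. The price of fairness is essentially at most that of exact quotas (Section~\ref{sec:price}).
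\item Unless $\mathrm{NP}=\mathrm{RP}$, the penalty cannot be replaced by a hard window, and the dependence on $\Delta$ is optimal up to logarithmic factors (Section~\ref{sec:lower}).
\end{itemize}
The main technical result is a covariance inequality, Theorem~\ref{thm:cov}. The penalty is not a small perturbation: its matrix can have polynomially large norm and rank, and it can concentrate the distribution on an exponentially rare event.

\subsection{Related Work}

DPPs with $p$ counting constraints can be sampled exactly in time $m^{O(p)}$ \cite{CDKSV17}. Approximate counting of common bases of two matroids was recently solved \cite{OAI26,CL26}, and the algorithm of Chen and Liu \cite{CL26} samples a DPP under any one matroid constraint. General overlapping quotas do not form a matroid. Like \cite{CL26}, we tune external fields of a softened distribution by stochastic gradient descent.

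Without a penalty, rapid mixing for strongly Rayleigh and log-concave distributions is due to \cite{AOR16,ALOV19,CGM21}. We pass from covariance to mixing by entropic independence \cite{AJKPV22}. When the base measure is a product, a quadratic penalty gives an Ising model. For such models, Anari, Koehler and Vuong \cite{AKV24} treat a large penalty in the all-ones direction, and Mikulincer and Sohn \cite{MS25} treat one general direction. The covariance approximation in \cite{MS25} is the closest precedent for Theorem~\ref{thm:cov}. Our concern is with dependent base measures.

The scale $\sqrt\Delta$ is that of the Beck--Fiala problem \cite{BDGL18,GFL26}. Bansal and Nagarajan \cite{BN16} round to a matroid basis with violation $O(\sqrt\Delta\log m)$, and Guo, Spielman and Zhang \cite{GSZ26} obtain subgaussian vector balancing from an Ising model. These works lose fewer logarithms than we do, but they do not sample with determinantal weights.

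Complex Langevin dynamics was proposed by Parisi \cite{Parisi83} and Klauder \cite{Klauder83}. It can converge to wrong answers. Aarts, Seiler and Stamatescu \cite{ASS10} relate its correctness to holomorphy and to decay in the imaginary directions. We prove the quantitative correctness statement that we need. Our final energy estimate adapts the Helffer--Sj\"ostrand approach \cite{HS94} to the Brascamp--Lieb inequality \cite{BL76}.

\section{Our Model}

The dataset is $X=\{1,\dots,m\}$, and the feature vectors $v_i$ are the rows of $V\in\R^{m\times n}$, which has rank at least $k$. We assume that $m$ exceeds a large absolute constant; padding with zero vectors ensures this. We write $|\cdot|$ for the Euclidean norm and $u\cdot v=\sum_iu_iv_i$, without conjugation even for complex vectors. The letters $C,c$ denote positive absolute constants that may change from line to line.

\begin{definition}[$k$-DPP]
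The $k$-DPP is the distribution $\mu(S)\propto\det(V_SV_S^\top)$ on $k$-subsets of $X$.
\end{definition}

\begin{definition}[Groups and Quotas]
Let $X_1,\dots,X_p$ be arbitrary subsets of $X$, with each item in at most $\Delta\ge1$ of them. The counts of a set $S$ are $N(S)=(|S\cap X_j|)_{j\le p}$. A quota vector $b=(k_1,\dots,k_p)$ is \emph{attainable} if it lies in the convex hull of $\{N(S):\mu(S)>0\}$.
\end{definition}

Attainability says only that the quotas can be met on average.

\subsection{Our Algorithmic Framework}

The ideal distribution of \cite{CKSDKV18} is $q^\star=\mu(\,\cdot\mid\cB)$, where $\cB=\{S:N(S)=b\}$. We relax it as follows.

\begin{definition}[Group DPP]
For a tolerance $\sigma>0$ and group weights $\lambda\in\R^p$, the group DPP is
\[
q_\lambda(S)\propto\det(V_SV_S^\top)\,\exp\Big(\lambda\cdot N(S)-\frac{|N(S)-b|^2}{2\sigma^2}\Big),\qquad |S|=k .
\]
\end{definition}

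The extra factor depends only on the counts. So, given its counts, a sample from $q_\lambda$ is distributed \emph{exactly} as the $k$-DPP conditioned on those counts. Also, over distributions $q$ with the same expected counts as $q_\lambda$,
\[
D_{KL}(q\|\mu)+\E_q|N-b|^2/(2\sigma^2)=D_{KL}(q\|q_\lambda)+\text{constant}.
\]
Thus $q_\lambda$ is the best tradeoff between closeness to the DPP and squared violation.

\section{Our Algorithm}

\subsection{Notions of Stability}

A distribution $\mu$ on $k$-subsets is \emph{strongly Rayleigh} if its generating polynomial $\sum_S\mu(S)\prod_{i\in S}\xi_i$ has no zero with all $\im\xi_i>0$. By homogeneity, this is equivalent to having no zero with all $\re\xi_i>0$. We use these standard facts \cite{BBL09,COSW04,AOR16,Garding59}.
\begin{itemize}
\item Every $k$-DPP is strongly Rayleigh.
\item The class is closed under external fields $\mu(S)\mapsto\mu(S)e^{h\cdot\one_S}$ (renormalized), under complementation, and under conditioning on $T\subseteq S$. We call $T$ \emph{feasible} if this event has positive probability.
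\item The support is the set of bases of a matroid.
\item The generating polynomial is log-concave on the positive orthant. The connected component of its real nonvanishing set that contains this orthant is convex.
\end{itemize}

\subsection{Our Drop and Resample Algorithm}

One step of the \emph{down-up walk} for a distribution $q$ deletes a uniformly random element of $S$, leaving a set $T$. It then adds $i\notin T$ with probability proportional to $q(T+i)$. Algorithm~\ref{alg} runs this walk for $q_\lambda$ from a greedy start.

\begin{algorithm}[h]
\caption{Drop-And-Resample}\label{alg}
\begin{algorithmic}[1]
\State Multiply each $v_i$ by $\exp\big(\frac12\sum_{j:\,i\in X_j}(\lambda_j+k_j/\sigma^2)\big)$
\State Starting from $S=\emptyset$, add $k$ times the item farthest from $\mathrm{span}(V_S)$
\For{$Ck\log(m/\eta)$ steps}
\State Delete a uniformly random element of $S$, leaving $T$
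\State Pick $i\notin T$ with probability $\propto\mathrm{dist}(v_i,\mathrm{span}(V_T))^2\exp\big(-\sum_{j:\,i\in X_j}(N_j(T)+\frac12)/\sigma^2\big)$
\State $S\gets T+i$
\EndFor
\State \textbf{return} $S$
\end{algorithmic}
\end{algorithm}

\subsection{Provable Guarantees for Our Algorithm}\label{sec:guar}

\begin{definition}[Short Columns]
A matrix $A\in\R^{p\times m}$ has \emph{short columns} if each column satisfies $|a_i|^2\le1/(C_0\log^3m)$. The absolute constant $C_0$ is fixed in Section~\ref{sec:cov}.
\end{definition}

\begin{theorem}[Mixing]\label{thm:mix}
Let $\mu$ be strongly Rayleigh on $k$-subsets of $X$, and let $A$ have short columns. Let $\omega$ be the function $e^{-|y|^2/2}$ on $\R^p$, or its convolution with any log-concave function $\rho$ that is not almost everywhere zero. Put $q(S)\propto\mu(S)\,\omega(A\one_S)$. Then the down-up walk $P$ for $q$ satisfies
\[
D_{KL}(\nu P\|q)\le(1-c/k)\,D_{KL}(\nu\|q)
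\]
for every distribution $\nu$ on the support of $q$.
\end{theorem}

If $\rho$ is the indicator of a convex body, then $q$ is $\mu$ conditioned on $A\one_S$ plus standard Gaussian noise lying in that body. For example, a box expresses smoothed lower and upper quotas.

\begin{corollary}\label{cor:alg}
If $\sigma^2\ge C_0\Delta\log^3m$, then for all $V,b,\lambda$ and $\eta\in(0,1)$ the output of Algorithm~\ref{alg} is within total variation distance $\eta$ of $q_\lambda$. The algorithm uses $O(mk(n+\Delta)\log(m/\eta))$ operations on real numbers.
\end{corollary}

For $\Delta\le n$, this is within a logarithm of the $O(mnk)$ cost of the partition sampler in \cite{CKSDKV18}. Both statements follow from the next theorem, proved in Section~\ref{sec:cov}.

\begin{theorem}[Discrete Brascamp--Lieb Inequality]\label{thm:cov}
Let $\mu$ be strongly Rayleigh on $k$-subsets of $X$, let $A$ have short columns, and let $q(S)\propto\mu(S)e^{-|A\one_S|^2/2}$. Write $x=\one_S$ and $q_i=\E_qx_i$. For all $u\in\R^m$ and $\ell\in\R^p$,
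\[
\Var_q(u\cdot x+\ell\cdot Ax)\le\Big(1+\frac1{\log m}\Big)\sum_iq_iu_i^2+(1+m^{-3})\,|\ell|^2 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Put $\eps=1/\log m$ and $\beta=1/(1+\eps)$. Call $q$ \emph{good} if, for every feasible $T$, the function $\sum_{S\supseteq T}q(S)\prod_{i\in S\setminus T}\xi_i^\beta$ is log-concave on the positive orthant.

\emph{Good distributions mix.} We follow \cite{AJKPV22}. They prove that if a distribution on $r$-sets has a generating polynomial that is log-concave after the substitution $\xi_i\mapsto\xi_i^\beta$, then passing to one uniformly random element multiplies KL divergence from that distribution by at most $1/(\beta r)$. List the elements of $S$ in random order, and let $\kappa_j$ be the divergence between the laws of the first $j$ elements under $\nu$ and under $q$. The chain rule gives $\kappa_{j+1}-\kappa_j\le\frac{1+\eps}{k-j}(\kappa_k-\kappa_j)$. Hence
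\begin{equation}\label{eq:ent}
\kappa_k-\kappa_{k-1}\ge\kappa_k\prod_{r=2}^k\Big(1-\frac{1+\eps}r\Big)=\frac{\kappa_k}k\prod_{r=1}^{k-1}\Big(1-\frac\eps r\Big)\ge\frac ck\,\kappa_k .
\end{equation}
The deletion step takes the divergence from $\kappa_k$ to $\kappa_{k-1}$, and the addition step cannot increase it.

\emph{The Gaussian weight.} Let
\[
\Xi_T(\xi,y)=\sum_{S\supseteq T}\mu(S)\,e^{-|A\one_S-y|^2/2}\prod_{i\in S\setminus T}\xi_i^\beta .
\]
The normalized summands form a distribution to which Theorem~\ref{thm:cov} applies. For $u$ supported outside $T$, the second derivative of $\log\Xi_T$ in the direction $((\xi_iu_i)_i,\ell)$ is therefore
\[
\Var(\beta u\cdot x+\ell\cdot Ax)-\beta\sum_iu_i^2\,\E x_i-|\ell|^2\le m^{-3}|\ell|^2 .
\]
Taking $y=\ell=0$ shows that $q$ is good when $\omega$ is Gaussian. Moreover, $\Xi_T(\xi,y)e^{-|y-y_0|^2/(2m^3)}$ is jointly log-concave for every $y_0$.

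\emph{General weights.} We use Pr\'ekopa's theorem that marginals of log-concave functions are log-concave. Integrating out the directions orthogonal to the range of $A$, we may assume $p\le m$. For $a\in\R^p$, the density proportional to $\rho(y)e^{-|a-y|^2/2}$ has covariance at most $I$ \cite{BL76}, so its mean is $1$-Lipschitz in $a$. Let $y_0$ be the mean for $a=0$. For $a=A\one_S$ we then have $\E|y-y_0|^2\le m+m^2$.

Replace $\rho(y)$ by $\rho(y)e^{-|y-y_0|^2/(2m^3)}$. By Jensen's inequality, each $\omega(A\one_S)$ changes by a factor in $[\frac12,1]$. The resulting distribution $q'$ is good, by joint log-concavity and Pr\'ekopa's theorem.

Finally, the Holley--Stroock argument transfers \eqref{eq:ent} from $q'$ to $q$. With $f=\nu/q$ and $B(s,a)=s\log(s/a)-s+a\ge0$,
\[
\kappa_k=\inf_{a>0}\sum_Sq(S)B(f(S),a),\qquad
\kappa_k-\kappa_{k-1}=\frac1k\sum_{|T|=k-1}\inf_{a>0}\sum_{S\supset T}q(S)B(f(S),a).
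\]
Both expressions are homogeneous in $f$, and homogeneous and monotone in $q$. So the transfer loses at most a factor $4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
Define $A$ by $A\one_S=N(S)/\sigma$; it has short columns. After line 1, $q_\lambda(S)\propto\det(V_SV_S^\top)e^{-|A\one_S|^2/2}$, and the last factor lies in $[e^{-k^2},1]$. The greedy set $S_0$ maximizes the determinant up to a factor $k!^2$ \cite{CM09}. Hence $\log(1/q_\lambda(S_0))=O(m^2)$, and Theorem~\ref{thm:mix} with Pinsker's inequality gives the accuracy.

We maintain a QR factorization of the selected vectors, at cost $O(nk)$ per step, and all squared distances to their span. Each update changes the span by one unit direction, so the distances cost $O(mn)$. The penalties cost $O(m\Delta)$.
\end{proof}

\subsection{The Covariance Inequality}\label{sec:cov}

For $z\in\Cx^m$ put
\[
g(z)=\sum_S\mu(S)e^{z\cdot\one_S},\qquad M(z)=\nabla\log g(z),\qquad\Sigma(z)=\nabla^2\log g(z).
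\]
At a real point $h$, these give the marginals and the covariance of $\mu$ in the field $h$. Log-concavity of the generating polynomial gives $0\preceq\Sigma(h)\preceq\diag M(h)$.

The idea of the proof is as follows. The normalizing constant of $q$ is proportional to the integral of $e^{w\cdot w/2}g(A^\top w)$ over $w\in\ii\R^p$. This integral oscillates too much to be estimated directly. We replace it by a probability measure on $\Cx^p$, the stationary law of a diffusion, and prove that this measure reproduces the first two moments of $q$. All lemmas of this section are proved in Section~\ref{sec:proofs}. The first two hold for every strongly Rayleigh $\mu$.

\begin{lemma}\label{lem:ratio}
The function $g$ has no zero with $\|\im z\|_\infty<\pi/2$. If $M_i\not\equiv0$, then $\log M_i$ is holomorphic there, and $\|\nabla\log M_i(z)\|_1\le7$ whenever $\|\im z\|_\infty\le\frac12$. For such $z$ and all real $h,u$,
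\begin{equation}\label{eq:crude}
|u^\top\Sigma(z)u|\le7e^{7\|z-h\|_\infty}\sum_iM_i(h)u_i^2 .
\end{equation}
\end{lemma}

\begin{lemma}[Stability of the Covariance]\label{lem:stab}
For real $h$ let $Q=\Sigma(h)+m^{-5}\diag M(h)$ and $|y|_Q^2=\bar y^\top Qy$. If $\|z-h\|_\infty\le1/\log m$, then for all $y,y'\in\Cx^m$,
\[
|y^\top(\Sigma(z)-\Sigma(h))y'|\le C\|z-h\|_\infty\,|y|_Q\,|y'|_Q .
\]
\end{lemma}

\paragraph{Conventions.}
By polar decomposition we may replace $A$ by $(A^\top A)^{1/2}$, so we assume $p=m$. Let $\theta=c_0/\log m$ with $c_0$ a small constant. Then let $K$ be a large constant and put $C_0=K/c_0^2$. Thus $\alpha=\max_i|a_i|$ satisfies $\alpha^2\le\theta^2/(K\log m)$.

We write $\poly$ for a quantity bounded by $m^C$. We write $\negl$, for \emph{negligible}, for one of modulus at most $m^{C-cK}$. Here $C,c$ do not depend on $K$, so a large $K$ makes each negligible term below smaller than $m^{-10}$. A smooth function on $\Cx^m=\R^{2m}$ is \emph{tame} if its derivatives of each order $r\ge0$ are bounded by $m^{C_r}$, where $C_r$ depends only on $r$.

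\paragraph{The diffusion.}
We need one diffusion for each feasible set $T$. Let
\[
g_T(z)=\sum_{S\supseteq T}\mu(S)e^{z\cdot\one_S},\quad
U_T(w)=\tfrac12w\cdot w+\log g_T(A^\top w),\quad
\Omega=\{w\in\Cx^m:\|A^\top\im w\|_\infty<\theta\}.
\]

\begin{lemma}\label{lem:drift}
There is a smooth map $D_T:\Cx^m\to\Cx^m$, with tame real Jacobian, that equals the holomorphic gradient $\nabla U_T$ on $\Omega$, commutes with complex conjugation, and satisfies
\begin{equation}\label{eq:mono}
\re\big[\overline{(w-w')}\cdot(D_T(w)-D_T(w'))\big]\ge\tfrac14|w-w'|^2\qquad\text{for all }w,w'.
\end{equation}
\end{lemma}

For $|T|=k$ we simply take $D_T(w)=w+A\one_T$. Consider
\[
dW_\tau=-D_T(W_\tau)\,d\tau+\ii\sqrt2\,dB_\tau ,
\]
where $B$ is a Brownian motion in $\R^m$. By \eqref{eq:mono}, two solutions with the same noise approach each other at rate $e^{-\tau/4}$. So the semigroup $P_\tau^T$ contracts the Wasserstein distance and has a unique stationary law $\pi_T$, with all moments finite. Write $\av{\cdot}_T$ for expectation under $\pi_T$. Define the center and the core by
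\[
h_T=A^\top\av{w}_T,\qquad\cC_T=\{w:\|A^\top w-h_T\|_\infty<\theta/2\}.
\]

\begin{lemma}[Confinement]\label{lem:conf}
The law $\pi_T$ is invariant under conjugation, so $h_T$ is real and $\cC_T\subseteq\Omega$. Also $\av{|D_T|^2}_T\le\poly$. If $T'=T$ or $T'=T-i$, then $\|h_T-h_{T'}\|_\infty\le\alpha$, and $\pi_{T'}P^T_\tau$ gives negligible mass to the complement of $\cC_T$, uniformly in $\tau\ge0$.
\end{lemma}

We drop the index $T$ when it is clear. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
0\le f\le\poly\ \text{ and }\ \av f=\negl\quad\Longrightarrow\quad\av{(1+|D|)f}=\negl .
\end{equation}

Let $\chi_T(w)=\prod_i\chi_0\big((A^\top w-h_T)_i/\theta\big)$. Here $\chi_0:\Cx\to[0,1]$ is a fixed smooth radial function, equal to $1$ up to radius $\frac12$ and to $0$ beyond radius $\frac34$. We view functions of $z$ as functions of $w$ through $z=A^\top w$, and set
\[
[F]_T=\av{\chi_TF}_T .
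\]
A \emph{test function at $T$} is a holomorphic function of $z$, bounded by $\poly$, on the polydisc $\|z-h_T\|_\infty<\frac14$. For such $F$, Cauchy's estimates show that $\chi_TF$ is tame.

Let $\partial,\db$ be the Wirtinger gradients in $w$, and let $\dd=\partial-\db=-\ii\nabla_{\im w}$. The generator of the diffusion, and a weighted divergence on vector fields, are
\[
\cL=-\dd\cdot\dd-D\cdot\partial-\bar D\cdot\db,\qquad\delta Y=\dd\cdot Y+D\cdot Y .
\]
Stationarity gives $\av{\cL f}=0$ whenever $f$ and its first two derivatives grow at most polynomially in $w$.

\begin{lemma}[Integration by Parts]\label{lem:ibp}
If $Y:\Cx^m\to\Cx^m$ is tame and $\av{|\db Y|}=\negl$, then $\av{\delta Y}=\negl$.
\end{lemma}

\begin{lemma}[Poisson Equation]\label{lem:poisson}
For every test function $F$ at $T$ there is a smooth function $\Psi$ with tame gradient such that:
\begin{enumerate}
\item[(a)] $\delta(\dd\Psi)=\chi F-[F]-2(\re D)\cdot\db\Psi$;
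\item[(b)] $\cL\partial\Psi$ is tame, and equals $(\nabla^2U)\partial\Psi-\partial F$ on $\cC_T$;
\item[(c)] $\av{|\db\Psi|+|\nabla\db\Psi|}_{T'}=\negl$ if $T'=T$ or $T'=T-i$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Correctness]\label{lem:correct}
For all $i,j$, possibly equal, $[g_{\{i,j\}}/g]_\emptyset=(1+\negl)\,\E_q[x_ix_j]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Take $T=\emptyset$ and $h=h_\emptyset$. Lemmas~\ref{lem:ratio} and~\ref{lem:correct} give $q_i=(1+O(\theta))M_i(h)$. Normalize so that $\sum_iq_iu_i^2+|\ell|^2=1$. Put $v=u+A^\top\ell$, so that $\sum_iq_iv_i^2\le4m$. We must bound $\mathcal V=\Var_q(v\cdot x)$.

By Lemma~\ref{lem:ratio}, both $F=v\cdot M$ and $v^\top\Sigma v$ are test functions. We have $g_{\{i,j\}}/g=\Sigma_{ij}+M_iM_j$ and $\sum_{i,j}|v_iv_j|\,\E_q[x_ix_j]\le k\sum_iq_iv_i^2$. So Lemma~\ref{lem:correct} gives
\[
\mathcal V=[v^\top\Sigma v]+[F^2]-[F]^2+\negl .
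\]
Let $\Psi$ be given by Lemma~\ref{lem:poisson} for $F$. Put $Z=\partial\Psi$ and $y=v-A^\top Z$, and write $\mathsf Ef=\av{\one_{\cC}f}$. Apply Lemma~\ref{lem:ibp} to $Y=\chi F\,\dd\Psi$. With (a), (c) and \eqref{eq:cs}, it gives $[F^2]-[F]^2=-\mathsf E(\partial F\cdot Z)+\negl$. Since $\partial F=A\Sigma v$,
\begin{equation}\label{eq:var}
\mathcal V=\re\mathsf E(v^\top\Sigma y)+\negl .
\end{equation}

By (b), $\cL Z=Z-A\Sigma y$ on $\cC$, and $|\cL Z|\le\poly$ everywhere. We use stationarity twice. First, $\av{\cL Z}=0$ gives $\mathsf E(A\Sigma y)=\mathsf EZ+\negl$. Together with \eqref{eq:var} and Lemma~\ref{lem:stab}, this yields
\begin{equation}\label{eq:upper}
\mathcal V=\re\mathsf E(u^\top\Sigma y+\ell\cdot Z)+\negl\le(1+C\theta)\,|u|_Q\,\mathsf E|y|_Q+|\ell|\,\mathsf E|Z|+\negl .
\end{equation}
Second, $0=\av{\cL|Z|^2}\ge2\re\av{\bar Z\cdot\cL Z}$. Since $A^\top\bar Z=v-\bar y$, we obtain
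\[
\mathsf E|Z|^2+\re\mathsf E(\bar y^\top\Sigma y)\le\mathcal V+\negl .
\]
On $\cC$, Lemma~\ref{lem:stab} gives $\re(\bar y^\top\Sigma y)\ge(1-C\theta)|y|_Q^2-m^{-5}\sum_iM_i(h)|y_i|^2$. The last sum is at most $Cm+2m|Z|^2$. Hence
\begin{equation}\label{eq:lower}
(1-C\theta)\,\mathsf E|y|_Q^2+(1-2m^{-4})\,\mathsf E|Z|^2\le\mathcal V+Cm^{-4}.
\end{equation}
Apply $2ab\le a^2/t+tb^2$ to the two products in \eqref{eq:upper}, with $t$ equal to the respective coefficient in \eqref{eq:lower}. This gives
\[
2\mathcal V\le(1+C\theta)|u|_Q^2+\frac{|\ell|^2}{1-2m^{-4}}+\mathcal V+Cm^{-4}.
\]
Finally, $|u|_Q^2\le(1+C\theta)\sum_iq_iu_i^2$, and the normalization lets us absorb the term $Cm^{-4}$. The theorem follows when $c_0$ is small enough.
\end{proof}

\section{Price of Fairness}\label{sec:price}

Following \cite{CKSDKV18}, the price of fairness of a distribution $q$ is its divergence $D_{KL}(q\|\mu)$ from the $k$-DPP. Exact quotas have price $D_{KL}(q^\star\|\mu)=-\log\mu(\cB)$.

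\begin{theorem}\label{thm:fair}
Let $V$ and $b$ be rational, let $b$ be attainable, and let $\sigma^2=C_0\Delta\log^3m$. Given $\eta\in(0,1)$, one can compute, in time polynomial in the input size and $1/\eta$, weights $\lambda$ that satisfy the following with probability at least $1-\eta$.
\begin{enumerate}
\item $|\E_{q_\lambda}N-b|\le\eta$.
\item For every unit vector $\ell$ and $t\ge0$, we have $q_\lambda\big(\ell\cdot(N-b)>\eta+t\big)\le e^{-t^2/(4\sigma^2)}$. In particular, with probability at least $1-\eta$ a sample satisfies
\[
\max_j\big|\,|S\cap X_j|-k_j\big|=O\Big(\sqrt{\Delta\log^3m\,\log(2p/\eta)}\Big).
\]
\item If $\mu(\cB)>0$, then $D_{KL}(q_\lambda\|\mu)\le D_{KL}(q^\star\|\mu)+\eta$.
\end{enumerate}
\end{theorem}

The weights are computed once. Each sample then has the cost in Corollary~\ref{cor:alg}.

\begin{proof}
Let
\[
\Phi(\lambda)=\log\E_\mu\exp\big(\lambda\cdot(N-b)-|N-b|^2/(2\sigma^2)\big).
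\]
Then $\nabla\Phi=\E_{q_\lambda}N-b$, and Theorem~\ref{thm:cov} gives $0\preceq\nabla^2\Phi\preceq2\sigma^2I$ everywhere. Thus $\E_{q_\lambda}e^{s\ell\cdot(N-\E N)}\le e^{\sigma^2s^2}$. So the second claim follows from the first by the Chernoff bound.

We have $\Phi(0)\le0$. By attainability, for each $\lambda$ some $S$ in the support has $\lambda\cdot(N(S)-b)\ge0$. Hence $\Phi\ge-R$ for any $R\ge1+\log(1/\mu_{\min})+pk^2$, where $\mu_{\min}$ is the least positive probability. We can take $R$ polynomial in the input size.

Put $\gamma=\eta^2/(8R)$, and let $\lambda_*$ minimize $\Phi(\lambda)+\gamma|\lambda|^2/2$. Then $|\lambda_*|^2\le2R/\gamma$ and $\nabla\Phi(\lambda_*)=-\gamma\lambda_*$. Therefore
\[
|\nabla\Phi(\lambda_*)|\le\eta/2,\qquad\lambda_*\cdot\nabla\Phi(\lambda_*)\le0 .
\]
Run gradient descent on the regularized function from $0$, with step $1/L$ for $L=2\sigma^2+\gamma$. If the gradient has error at most $\zeta$, the next iterate satisfies
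\[
|\lambda^+-\lambda_*|\le(1-\gamma/L)|\lambda-\lambda_*|+\zeta/L .
\]
Averaging polynomially many samples from Algorithm~\ref{alg} achieves any inverse polynomial error $\zeta$ and failure probability. So we reach any inverse polynomial distance from $\lambda_*$ in polynomial time. Since $\nabla\Phi$ is $2\sigma^2$-Lipschitz, we obtain $\lambda$ with $|\nabla\Phi(\lambda)|\le\eta$ and $\lambda\cdot\nabla\Phi(\lambda)\le\eta$. The former is the first claim. For the third, note that $\Phi(\lambda)\ge\log\mu(\cB)$, so
\[
D_{KL}(q_\lambda\|\mu)=\lambda\cdot\nabla\Phi(\lambda)-\frac{\E_{q_\lambda}|N-b|^2}{2\sigma^2}-\Phi(\lambda)\le\eta-\log\mu(\cB).\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Short reductions from known hard problems show that our relaxation is needed.

\begin{theorem}
Unless $\mathrm{NP}=\mathrm{RP}$, none of the following is possible in randomized polynomial time on all instances with attainable quotas.
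\begin{enumerate}
\item Finding $S$ with $\mu(S)>0$ and $\|N(S)-b\|_\infty\le c\sqrt\Delta$.
\item Sampling within total variation distance $\frac14$ from $\mu$ conditioned on $\|N-b\|_\infty\le L$. This holds for $\Delta=3$ and any fixed integer $L\ge1$, and also for $L$ as large as $m^{0.99}$.
\item Sampling from $q_0$ with $\sigma^2=\Delta/12$, to any prescribed inverse polynomial accuracy.
\end{enumerate}
\end{theorem}

\begin{proof}
In each reduction the items form $k$ pairs $(i,+),(i,-)$. Both vectors of pair $i$ are multiples of the $i$th standard basis vector, of length $1$ unless stated otherwise. A set in the support then chooses one sign for each $i$.

1. For systems of $O(k)$ subsets of a $k$-element set, it is NP-hard to distinguish discrepancy $0$ from discrepancy $\Omega(\sqrt k)$ \cite{CNN11}. For each set $E$ of the system, use the group $E\times\{+\}$ with quota $|E|/2$. Then $\Delta=O(k)$, and the discrepancy of a signing is $2\|N-b\|_\infty$.

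2. Given a cubic graph, create one pair for each vertex and $2L$ padding pairs for each edge. The plus items have length $2^k$ for vertices and $4^k$ for padding. The group of an edge consists of the plus items of its endpoints and of its padding pairs. Its quota is $L+1$, so the window allows counts from $1$ to $2L+1$.

Suppose that the vertices with a plus sign form a set $I$ spanning $t$ edges. Then at least $t$ padding pairs have a minus sign. Up to a common factor, the weight is at most $4^{k(|I|-2t)}$, and $|I|-t$ is at most the independence number. So the heaviest sets encode maximum independent sets, and all other sets together have relative weight at most $2^k4^{-k}$. A sampler would thus solve maximum independent set in cubic graphs. The reduction allows $L$ to be any polynomial in the size of the graph.

3. Given a cubic graph, create one pair for each vertex. For each edge take $t$ copies of the group formed by its two plus items, with quota $1$. Then $\Delta=3t$, and $q_0$ is the Ising model in which a monochromatic edge has relative weight $e^{-2}$. For relative weight below $\frac13$, the partition function on cubic graphs has no FPRAS unless $\mathrm{NP}=\mathrm{RP}$ \cite{SS14}. Setting a vector to zero pins a spin, so a sampler would give an FPRAS by self-reducibility \cite{JVV86}.
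\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:ratio}}

\begin{proof}
If $\|\im z\|_\infty<\pi/2$, then every $\xi_j=e^{z_j}$ has positive real part, so $g(z)\ne0$. Write the generating polynomial as $\xi_if_1+f_0$, where $f_0,f_1$ do not involve $\xi_i$. If $M_i\not\equiv0$, closure under conditioning shows that $f_1$ has no zero in this region. With $\varphi=f_0/f_1$,
\begin{equation}\label{eq:phi}
M_i=\frac{\xi_i}{\xi_i+\varphi}.
\end{equation}
We have $\re\varphi\ge0$, since otherwise $\xi_i=-\varphi$ would give a forbidden zero. So the numerator and the denominator have positive real part, and $|\im\log M_i|<\pi$.

Let $\|\im z\|_\infty\le\frac12$, and let $v\in\Cx^m$ have $\|v\|_\infty\le1$. Then $f(s)=\log M_i(z+sv)$ is holomorphic near the closed unit disc, and
\[
|f'(0)|=\frac1\pi\Big|\int_0^{2\pi}e^{-\ii t}\,\im f(e^{\ii t})\,dt\Big|\le2\pi<7 .
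\]
This is the gradient bound. It gives $\sum_j|\Sigma_{ij}(z)|\le7|M_i(z)|\le7e^{7\|z-h\|_\infty}M_i(h)$. Now \eqref{eq:crude} follows from the symmetry of $\Sigma$ and $2|u_iu_j|\le u_i^2+u_j^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stab}}

\begin{proof}
\emph{Real fields.} We first show that for real $h,u,v$,
\begin{equation}\label{eq:real}
|\partial_v\,u^\top\Sigma(h)u|\le2\|v\|_\infty\,u^\top\Sigma(h)u .
\end{equation}
Fix $i$ with $0<M_i(h)<1$. Let $\varphi$ be as in \eqref{eq:phi}, a function of the other variables $\xi'$. The set $\{\xi'>0,\ \xi_i>-\varphi(\xi')\}$ is connected, contains the positive orthant, and is exactly where the generating polynomial is positive in $\{\xi'>0\}$. It is therefore the intersection of $\{\xi'>0\}$ with the convex component described in Section~3.1. Hence $\varphi$ is concave on the positive orthant. The same argument for the complementary distribution shows that $1/\varphi(1/\xi')$ is concave, where the inverse is taken coordinatewise.

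Suppose that $u_i=0$. Put $\phi(s)=\log\varphi(e^{h+su})$, and let $t_j=\xi_j\partial_j\varphi/\varphi$ at $\xi=e^h$. Differentiating $e^{\phi}$ and $e^{-\phi}$ twice at $s=0$, the two concavity statements give
\[
\pm\phi''+(\phi')^2\le\sum_{j\ne i}t_ju_j^2 .
\]
By \eqref{eq:phi}, $\Sigma_{ij}=-M_i(1-M_i)t_j$ for $j\neq i$, and
\[
\partial_u^2M_i=M_i(1-M_i)\big(-\phi''+(1-2M_i)(\phi')^2\big).
\]
By homogeneity, a general $u$ can be replaced by $u-u_i\one$. We conclude that
\[
|\partial_u^2M_i|\le-\sum_j\Sigma_{ij}(u_j-u_i)^2 .
\]
This is trivial when $M_i\equiv0$ or $M_i\equiv1$. Since $\Sigma\one=0$, the right-hand sides sum to $2u^\top\Sigma u$. As $\partial_v\,u^\top\Sigma u=\sum_iv_i\partial_u^2M_i$, we obtain \eqref{eq:real}.

\emph{Complex fields.} The real and imaginary parts of $\Sigma(z)-\Sigma(h)$ are symmetric. So it suffices to treat $y=y'=u$ real, at the cost of a factor $2$. By \eqref{eq:real} and Lemma~\ref{lem:ratio}, the claim holds for real $z$, and moving $h$ to $\re z$ changes $Q$ by a bounded factor. We may therefore assume $z=h+\ii tv$, with $v$ real, $\|v\|_\infty=1$ and $0\le t\le1/\log m$.

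Let $f(s)=u^\top\Sigma(h+sv)u$. For real $s$, \eqref{eq:real} gives $|f'(s)|\le2e^{2|s|}|u|_Q^2$. For $|\im s|\le\frac14$, \eqref{eq:crude} and Cauchy's estimate give $|f'(s)|\le Ce^{7|s|}m^5|u|_Q^2$. Apply the three lines theorem to $e^{-s^2}f'(s)$ on the strip $0\le\im s\le\frac14$. For $0\le t'\le t$ it gives
\[
|f'(\ii t')|\le Cm^{20t'}|u|_Q^2\le Ce^{20}|u|_Q^2 .
\]
Integrating over $t'$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:drift}}

\begin{proof}
Consider the convex tube $\|A^\top\im w\|_\infty<2\theta$. On it, $\nabla^2U_T=I+A\Sigma_TA^\top$ with $\Sigma_T=\nabla^2\log g_T$. Apply Lemmas~\ref{lem:ratio} and~\ref{lem:stab} to $\mu$ conditioned on $T\subseteq S$, with $h=\re z$. They give $\|\Sigma_T\|\le C$ and $\re\Sigma_T\succeq-m^{-5}I$. Since $\|A\|^2\le m$, the Hessian has norm at most $L=Cm$. Its Hermitian part, which is its real part, is at least $\frac12I$.

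Put $s=1/(2L^2)$. The map $w\mapsto w-s\nabla U_T(w)$ then has Lipschitz constant at most $(1-s+s^2L^2)^{1/2}\le1-s/4$ on the tube. By Kirszbraun's theorem it extends to a map $f$ on $\R^{2m}$ with the same Lipschitz constant. The map $D(w)=(w-f(w))/s$ is $(2/s)$-Lipschitz and satisfies \eqref{eq:mono}. Averaging it with $\overline{D(\bar w)}$ makes it commute with conjugation, and does not change it on the tube.

Finally, convolve in each complex coordinate with a smooth radial probability density of radius $\theta/m$. This preserves \eqref{eq:mono} and the symmetry, and makes the Jacobian tame. By the mean value property, the values on $\Omega$ do not change.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conf}}

\begin{proof}
Start at $0$, run with drift $D_{T'}$ for time $\tau_0$, and then with drift $D_T$ for time $\tau$. Replacing $B$ by $-B$ conjugates the path. By \eqref{eq:mono}, adding $\int_0^\cdot\zeta_s\,ds$ to $B$ moves the endpoint by at most
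\[
\sqrt2\int_0^{\tau_0+\tau}e^{-(\tau_0+\tau-s)/4}|\zeta_s|\,ds\le2\|\zeta\|_{L^2}.
\]
Apply Gaussian concentration and let $\tau_0\to\infty$. We find that $\nu=\pi_{T'}P^T_\tau$ is invariant under conjugation, and that
\begin{equation}\label{eq:conc}
\nu(|f-\E_\nu f|>t)\le2e^{-t^2/8}\qquad\text{for every real $1$-Lipschitz $f$.}
\end{equation}
This includes $\nu=\pi_T$ and $\nu=\pi_{T'}$. Stationarity gives $\av{D_T}_T=0$, and $D_T$ is $\poly$-Lipschitz, so $\av{|D_T|^2}_T\le\poly$. Each $a_j\cdot\im w$ has mean zero, so
\[
\pi_{T'}(\Omega^c)\le2m\,e^{-\theta^2/(8\alpha^2)}\le2m^{1-K/8}.
\]

If $T'=T-i$, then $D_T-D_{T'}=A\nabla\log(g_T/g_{T'})$ on $\Omega$. By Lemma~\ref{lem:ratio} this has norm at most $7\alpha$. Since $\R^m\subseteq\Omega$, the norm is at most $7\alpha+\poly\cdot|\im w|$ everywhere. Running the two diffusions with the same noise and using \eqref{eq:mono} gives
\[
\mathcal W_1(\pi_{T'},\pi_T)\le4\av{|D_T-D_{T'}|}_{T'}\le28\alpha+\negl\le1,
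\]
where $\mathcal W_1$ is the Wasserstein distance. This is trivial if $T'=T$. As $P_\tau^T$ contracts $\mathcal W_1$, we get $\|A^\top\E_\nu w-h_T\|_\infty\le\alpha\le\theta/4$ for every $\tau\ge0$. The case $\tau=0$ bounds $h_T-h_{T'}$. Applying \eqref{eq:conc} to the real and imaginary parts of each $a_j\cdot w$ gives $\nu(\cC_T^c)=\negl$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:ibp} and~\ref{lem:poisson}}

Call a matrix function $J$ \emph{accretive} if $\re(\bar v^\top Jv)\ge\frac14|v|^2$ everywhere. By \eqref{eq:mono}, the real Jacobian of $D$ is accretive. Let $H_{kl}=\partial_lD_k$ be its complex-linear part. Averaging the inequality over $v$ and $\ii v$ shows that $H$ is accretive, and hence so are $H^\top$ and $H^*$. On $\Omega$ we have $\db D=0$, and $H=\nabla^2U$ is symmetric and holomorphic. Put $\cR=\int_0^\infty e^{-\tau/4}P_\tau\,d\tau$.

\begin{lemma}\label{lem:res}
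Let $J$ be tame and accretive, and let $Y$ be tame. Then $(J-\cL)Z=Y$ has a unique tame solution, and
\[
|Z|\le\cR|Y|,\qquad|\nabla Z|\le\poly\cdot\cR(|\nabla Y|+|Z|).
\]
If $J$ is holomorphic on $\Omega$, then also $|\db Z|\le\cR(|\db Y|+\poly\cdot\one_{\Omega^c})$.
\end{lemma}

\begin{proof}
Let $\Gamma_0=I$ and $\dot\Gamma_\tau=-\Gamma_\tau J(W_\tau)$, so that $\|\Gamma_\tau\|\le e^{-\tau/4}$. By It\^o's formula, any tame solution is given by the Feynman--Kac formula
\[
Z(w)=\int_0^\infty\E[\Gamma_\tau Y(W_\tau)\mid W_0=w]\,d\tau .
\]
The noise is additive, so the derivatives of $W_\tau$ and $\Gamma_\tau$ in $w$ solve linear differential equations with accretive damping. Each source term is a tame factor times at least two previously bounded quantities: $\Gamma_\tau$, or derivatives of $W_\tau$ and $\Gamma_\tau$. By induction, the derivatives of order $r\ge1$ are at most $m^{C_r}e^{-\tau/4}$. So the formula defines a tame solution, and $|Z|\le\cR|Y|$.

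Differentiating the equation in a real coordinate $a$ gives
\[
(J-\cL)\nabla_aZ+\sum_{a'}(\nabla_aD^{a'})\nabla_{a'}Z=\nabla_aY-(\nabla_aJ)Z,
\]
where $D^{a'}$ are the real components of $D$. Applying $\db_k$ instead gives
\[
(J-\cL)\db_kZ+\sum_l(H^*)_{kl}\db_lZ=\db_kY-(\db_kJ)Z-\sum_l(\db_kD_l)\partial_lZ .
\]
These are equations of the original form for $\nabla Z$ and $\db Z$, with tame accretive matrices. Applying the first bound to them gives the other two.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ibp}]
Solve $(H-\cL)Z=Y$. By Lemma~\ref{lem:res} and stationarity, $\av{|\db Z|}=\negl$. Writing $[\cdot,\cdot]$ for the commutator,
\[
\delta Y=-\cL\delta Z+\mathcal E,\qquad\mathcal E=\delta(HZ)-\sum_l[\dd_l+D_l,\cL]Z_l .
\]
The commutators are first-order operators with coefficients bounded by $\poly\cdot(1+|D|)$. Hence $|\mathcal E|\le\poly\cdot(1+|D|)$. On $\Omega$ they are
\[
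[\dd_l,\cL]=\sum_k\big(-H_{kl}\partial_k+\bar H_{kl}\db_k\big),\qquad
[D_l,\cL]=\sum_k\big((\partial_kH_{kl})+D_kH_{kl}+2H_{kl}\dd_k\big).
\]
There we also have $\delta(HZ)=\sum_{k,l}\big((\partial_kH_{kl})+D_kH_{kl}+H_{kl}\dd_k\big)Z_l$. Subtracting,
\[
\mathcal E=\sum_{k,l}(H_{kl}-\bar H_{kl})\,\db_kZ_l\qquad\text{on }\Omega .
\]
So $\av{|\mathcal E|}=\negl$, where we use \eqref{eq:cs} outside $\Omega$. Since $\av{\cL\delta Z}=0$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
Let $\Psi=\int_0^\infty(P_\tau(\chi F)-[F])\,d\tau$. The integral converges by contraction. The bounds on the derivatives of $W_\tau$ show that $\nabla\Psi$ is tame, and $-\cL\Psi=\chi F-[F]$. From the definitions, $\delta(\dd\Psi)=-\cL\Psi-(D+\bar D)\cdot\db\Psi$, which is (a).

Differentiating the equation for $\Psi$ gives
\[
(H^\top-\cL)\partial\Psi=\partial(\chi F)+\mathcal E_1,\qquad(H^*-\cL)\db\Psi=\db(\chi F)+\mathcal E_2 .
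\]
Here $\mathcal E_1,\mathcal E_2$ are products of $\nabla\Psi$ with $\db D$ or its conjugate. They are tame and vanish on $\Omega$. The first equation gives (b). The right-hand side of the second is tame and vanishes on the open set $\cC_T$. So Lemma~\ref{lem:res} gives
\[
|\db\Psi|+|\nabla\db\Psi|\le\poly\cdot(\cR+\cR^2)\one_{\cC_T^c},
\]
and (c) follows from Lemma~\ref{lem:conf}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:correct}}

\begin{proof}
\emph{Step 1: conditioning is reweighting.} Let $T^+=T+i$ be feasible. Let $f$ be $g_{T^+}/g_T$ divided by its value at $h_T$, and let $F$ be a test function at $T^+$. We claim that
\begin{equation}\label{eq:rew}
[fF]_T=[f]_T\,[F]_{T^+}+\negl .
\end{equation}
The left-hand side is defined because $\|h_T-h_{T^+}\|_\infty\le\alpha$.

Take $\Psi$ from Lemma~\ref{lem:poisson} for $F$ at $T^+$, and put $Y=\chi_Tf\,\dd\Psi$. This field is tame. By part (c) and Lemma~\ref{lem:conf}, $\av{|\db Y|}_T=\negl$. So Lemma~\ref{lem:ibp} gives $\av{\delta_TY}_T=\negl$. On $\cC_T\cap\cC_{T^+}$ we have $D_{T^+}=D_T+\partial\log f$, and therefore
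\[
\delta_TY=f\,\delta_{T^+}(\dd\Psi)=f\big(F-[F]_{T^+}-2(\re D_{T^+})\cdot\db\Psi\big).
\]
On this set $|D_{T^+}|\le|D_T|+1$. Its complement has negligible $\pi_T$-mass, and $|\delta_TY|\le\poly\cdot(1+|D_T|)$ everywhere. Now \eqref{eq:rew} follows from (c) and \eqref{eq:cs}.

\emph{Step 2: three local identities.} For feasible $T+i$ with $i\notin T$, put $r(T,i)=[g_{T+i}/g_T]_T$. By conjugation symmetry and Lemma~\ref{lem:ratio}, this is a positive real number, within a factor $1+O(\theta)$ of the value of the ratio at $h_T$. Below, \eqref{eq:rew} is applied to ratios normalized at the center, so its error is also a relative error. Write $\approx$ for equality up to a factor $1+\negl$.

Since $\sum_{i\notin T}g_{T+i}=(k-|T|)g_T$,
\begin{equation}\label{eq:sum}
\sum_ir(T,i)\approx k-|T| .
\end{equation}
Taking $F\propto g_{T+i+j}/g_{T+i}$ in \eqref{eq:rew}, and then exchanging $i$ and $j$, gives
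\begin{equation}\label{eq:square}
r(T,i)\,r(T+i,j)\approx[g_{T+i+j}/g_T]_T\approx r(T,j)\,r(T+j,i).
\end{equation}
Now let $S=T+i$ and $S'=T+j$ be in the support. Then $\pi_S$ is the law of $-A\one_S+\ii\zeta$, with $\zeta$ standard Gaussian. The function $g_{S'}/g_S=\frac{\mu(S')}{\mu(S)}e^{(a_j-a_i)\cdot w}$ has constant modulus under this law, so the cutoff has a negligible effect. Its mean is
\[
\frac{\mu(S')}{\mu(S)}\exp\Big(-(a_j-a_i)\cdot A\one_S-\tfrac12|a_j-a_i|^2\Big)=\frac{q(S')}{q(S)} .
\]
Taking $F\propto g_{S'}/g_S$ in \eqref{eq:rew} therefore gives
\begin{equation}\label{eq:swap}
r(T,j)/r(T,i)\approx q(S')/q(S).
\end{equation}

\emph{Step 3: from local to global.} For an ordering $(i_1,\dots,i_k)$ of a set $S$ in the support, put
\[
R(i_1,\dots,i_k)=\prod_{t=1}^kr(\{i_1,\dots,i_{t-1}\},i_t).
\]
By \eqref{eq:square} and \eqref{eq:swap}, the ratio $R/q(S)$ changes by a factor $1+\negl$ when two adjacent entries are transposed or the last entry is replaced. By basis exchange, any two such tuples are joined by $O(k^2)$ moves of these kinds. So $R/q(S)$ is constant up to $\approx$.

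By \eqref{eq:sum}, the sum of $R$ over all tuples is $\approx k!$. The sum of $q(S)$ over all tuples is exactly $k!$. Hence $R\approx q(S)$. Summing over the tuples that start with $i$, or with $i,j$, and using \eqref{eq:sum} again, we get
\[
r(\emptyset,i)\approx q_i,\qquad r(\emptyset,i)\,r(\{i\},j)\approx\E_q[x_ix_j].
\]
With \eqref{eq:square}, this proves the lemma for feasible $\{i,j\}$. Otherwise both sides are zero.
\end{proof}

\section{Conclusion and Future Work}

A DPP can be made fair to any family of groups, with violations of order $\sqrt\Delta$ times a polylogarithm, while staying exactly determinantal given the group counts. Once the group weights are known, sampling takes $O(k\log m)$ steps of the ordinary down-up walk.

We do not claim that the power of $\log m$ is optimal. Two of the three logarithms in $\sigma^2$ come from the radius $1/\log m$ in Lemma~\ref{lem:stab}, and we do not know whether that radius can be a constant. It is also open whether Theorem~\ref{thm:cov} holds for the bases of an arbitrary matroid, where our zero-freeness argument does not apply. Finally, our constants are large and we have run no experiments, so it remains to be seen how small $\sigma$ can be on real data.

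\end{document}
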